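# Minimax rates for synthetic control with moving interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust regression estimates synthetic control effects at the root-$T$ rate when an unknown minority of donors is subject to interference. We determine what remains possible when that minority changes over time. The number of units is fixed, at most $s\ge1$ donors are affected in each period, and the effects are otherwise arbitrary nonrandom numbers. Suppose that untreated outcomes are stationary and mixing apart from a shift in the mean of $r$ factors, that the loadings are in general position and root-$T$ estimable, and that there are at least $2s+r$ donors. Then the minimax rate for the average direct effect is $T^{-1/(4s+2)}$, where $T$ is the shorter of the pre- and post-intervention lengths. If the affected set changes only between $K$ known blocks of equal length, and the pre-intervention period is the longer one, the rate is $T^{-1/2}K^{s/(2s+1)}$. Root-$T$ estimation is then possible exactly when $K$ stays bounded. The lower bounds rest on a construction of two distributions, sparse around different centers, that share all moments up to order $2s$. With bounded effects and $(r+1)s+r$ donors, the rate $T^{-1/(4s+2)}$ is also attained when weakly dependent factors, independent of the errors, change in distribution as well as in mean.

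## 1 Introduction

A synthetic control study uses untreated donors to reconstruct what a treated unit would have experienced without an intervention (Abadie et al., 2010). If the intervention also reaches the donors, the reconstruction absorbs part of its effect. One can respond by specifying the structure of the spillovers (Cao and Dowd, 2019) or by settling for partial identification (Wei, 2026).

He et al. (2024) propose another route. They average outcomes over time and regress the averages robustly on the factor loadings, so that affected donors become outliers. With a fixed number of units, this gives root-$T$ estimation whenever a sufficient majority of units have zero average effect. The analyst need not know which units these are.

Averaging creates a difficulty when interference moves. In their air pollution application, He et al. suggest that spillovers are carried by the wind. Over a long study the wind changes direction, so few stations may be affected at any one time although every station is affected on average. Their supplement allows the valid set to vary with time, but requires a consistent estimate of the outcome trend at each date, obtained from smoothness or a parametric model. We ask how far their result for average effects extends when the majority condition holds period by period and nothing is assumed about smoothness.

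We answer this question for factors that are stationary apart from a shift in mean, as in the simulations of He et al. Let $T_*$ be the shorter of the two study periods, and let at most $s\ge1$ donors be affected at a time. Under the loading and mixing conditions below, the average direct effect remains estimable from $2s+r$ donors, even if none is valid throughout. Its minimax rate, however, is $T_*^{-1/(4s+2)}$. A single moving spillover thus changes the exponent from $1/2$ to $1/6$.

We also obtain the intermediate rates when interference moves only between known blocks of time. The exponent improves when several donors are visibly affected together, and our estimator adapts to this. A second estimator allows the factor distribution to change, at the cost of bounded effects, independence of factors and errors, and more donors when $r>1$.

Several neighboring literatures supply tools. Fawzi et al. (2014) use the classical redundancy of $2s$ measurements to correct a fixed set of $s$ attacked sensors. Liu et al. (2020) study mean estimation when individual coordinates are corrupted adversarially. When a fixed fraction of Gaussian observations have shifted means, the optimal rate is logarithmic (Kotekal and Gao, 2024); Diakonikolas et al. (2026) treat other noise laws. We borrow division by the noise characteristic function from this line of work (Jin and Cai, 2007).

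Products with enough terms to contain a valid one appear in Sun et al. (2021) for invalid instruments. González-Sanz et al. (2025) use debiased moments to estimate the vanishing polynomials of a fixed algebraic set at the parametric rate. Our exponents have the same form as those for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), although our effects may take arbitrarily many values. The passage from matched moments to a lower bound is standard (Cai and Low, 2011; Wu and Yang, 2020). To our knowledge, the sparse moment-matching construction and the resulting minimax rates are new.

Section 2 sets out the model. Section 3 gives the upper and lower bounds for a stable factor distribution, and Section 4 treats a changing one. Section 5 discusses limitations. All proofs are in the Supplementary Material.

We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $x_S$ for the entries or rows indexed by $S$. Also, $\iota=\sqrt{-1}$, $z^\gamma=\prod_i z_i^{\gamma_i}$, and $\operatorname{col}(\cdot)$ denotes a column space.

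## 2 Factor model for synthetic control with moving interference

There are $N$ units. Unit 1 is treated after time $T_0$, and $\mathcal D=\{2,\dots,N\}$ is the set of $n=N-1$ donors. Let $Z_t=\mathbb 1(t>T_0)$, $T_1=T-T_0$ and $T_*=\min(T_0,T_1)$. We observe
$$
Y_t=Z_t\beta_t+\Lambda f_t+\varepsilon_t,\qquad 1\le t\le T. \tag{1}
$$
The effects $\beta_t\in\mathbb R^N$ and loadings $\Lambda\in\mathbb R^{N\times r}$ are nonrandom, while the factors $f_t$ and errors $\varepsilon_t$ are random. The target is $\bar\beta=T_1^{-1}\sum_{t>T_0}\beta_t$. Its first entry is the average direct effect, and the others are the average interference effects.

**Assumption 1 (Loadings).** We have $N>r$, and every $r$ rows of $\Lambda$ are linearly independent. An estimator $\hat\Lambda$ is available with $\hat\Lambda-\Lambda O=O_p(T_0^{-1/2})$ for some orthogonal matrix $O$.

The rank requirement is Condition C.1(ii) of He et al., who obtain $\hat\Lambda$ by pre-intervention factor analysis.

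**Assumption 2 (Moving interference).** The post-intervention period consists of $K$ known consecutive blocks of length $L=T_1/K$. The average $b_k$ of $\beta_t$ over block $k$ satisfies $\|b_{k,\mathcal D}\|_0\le s$ for each $k$, where $s\ge1$ is known.

When the treated unit is affected, the two majority conditions of He et al. are the extreme cases of Assumption 2 with $s=\lceil N/2\rceil-r-1$. Their Assumption 4 is the case $K=1$, and their Assumption A.2 is the case $L=1$.

We fix $N,r,s,\Lambda$ and the constants in the assumptions, and let $T_*\to\infty$. Everything else may vary with $T$, so our $O_p$ bounds are uniform. For constants $\nu,C_0>0$, call a process $\{e_t\}$ *regular* if it is strictly stationary and
$$
E\|e_t\|^{2+\nu}\le C_0,\qquad \sum_{j\ge1}\alpha_{\rm mix}(j)^{\nu/(2+\nu)}\le C_0,
$$
where $\alpha_{\rm mix}$ denotes its strong mixing coefficients.

**Example 1.** Take four donors, one factor with unit loadings, and independent standard normal errors. Let the donors receive an effect $4c>0$ in rotation, so that three are valid in every period. Each donor has average effect $c$. Robust regression on time averages attributes this to the factor and has asymptotic bias $-c$ for $\bar\beta_1$. Averaging the per-period donor medians also fails, because every such median has the same positive bias.

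## 3 Methodology for a stable factor distribution

### 3.1 Identification

**Assumption 3 (Stable distribution).** For some unknown $\alpha$ with $\|\alpha\|\le C_0$, the process $e_t=\Lambda(f_t-Z_t\alpha)+\varepsilon_t$ is regular.

The law of $e_t$ is unknown, and its coordinates may be dependent. Put $m=\Lambda\alpha$. The difference $D=\bar Y_{\rm post}-\bar Y_{\rm pre}$ of the outcome means satisfies $D=\bar\beta+m+O_p(T_*^{-1/2})$, so the task is to estimate $m$.

Consider the noise-free vectors $x_k=m+b_k$. Any $s+1$ donors include a valid one, so $\prod_{i\in S}(x_{ik}-m_i)=0$ in every block whenever $S\subset\mathcal D$ and $|S|=s+1$. These equations remain true after multiplication by any function of $x_k$ and averaging over $k$. They are therefore moment conditions that survive the movement of interference.

Suppose that $a\in\operatorname{col}(\Lambda)$ satisfies the same moment conditions. For any set $S$,
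$$
\prod_{i\in S}(a_i-m_i)=\sum_{A\subset S}(-1)^{|S\setminus A|}\prod_{i\in A}(x_i-m_i)\prod_{i\in S\setminus A}(x_i-a_i). \tag{2}
$$
If $|S|=2s+1$, every term on the right has at least $s+1$ factors of one kind, and hence averages to zero. Thus $a$ and $m$ differ on at most $2s$ donors, and $a=m$ if $n\ge2s+r$.

This number of donors is necessary by the usual coding argument. If $n<2s+r$, choose a nonzero $g\in\operatorname{col}(\Lambda)$ that vanishes on $r-1$ donors. Then $g_1\ne0$, and $g_{\mathcal D}$ is a difference of two $s$-sparse vectors. A factor shift can therefore offset a change in the direct effect.

### 3.2 Estimation and inference

We apply this argument to complex exponentials, which accommodates unbounded effects. Fix $\omega>0$ and suppose $L\le T_0$. Put $\theta=\omega L^{1/2}$, $K_0=\lfloor T_0/L\rfloor$ and $K_*=\min(K,K_0)$.

- **Step 1.** Compute the post-intervention block means $X_1,\dots,X_K$ of $Y_t$. Compute also the means $X^0_1,\dots,X^0_{K_0}$ over consecutive pre-intervention blocks of length $L$.

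- **Step 2.** For each $k$, choose $\tilde m_k\in\operatorname{col}(\hat\Lambda)$ to minimize the sum of the $n-s$ smallest squared donor entries of $X_k-\bar Y_{\rm pre}-\tilde m_k$. Let $\tilde m=K^{-1}\sum_k\tilde m_k$ and
$$
\mathcal A=\{a\in\operatorname{col}(\hat\Lambda):\theta\|a-\tilde m\|_\infty\le1\}.
$$

- **Step 3.** For $\gamma\in\mathbb Z^{\mathcal D}$, define
$$
\hat{\mathcal L}(z^\gamma)=\frac{K^{-1}\sum_k\exp(\iota\theta\gamma^{\mathsf T}X_{k,\mathcal D})}{K_0^{-1}\sum_k\exp(\iota\theta\gamma^{\mathsf T}X^0_{k,\mathcal D})},
$$
with value zero if the denominator vanishes, and extend $\hat{\mathcal L}$ linearly. Set
$$
Q(a)=\max_{S\subset\mathcal D,\ |S|=s+1}\ \max_{\|\gamma\|_1\le s}\Big|\hat{\mathcal L}\Big\{z^\gamma\prod_{i\in S}(z_i-e^{\iota\theta a_i})\Big\}\Big|.
$$

- **Step 4.** Let $\hat m$ minimize $Q$ over $\mathcal A$, and return $\hat\beta=D-\hat m$.

Step 2 only localizes the search. The moment conditions in Step 3 remove the bias seen in Example 1.

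The accuracy depends on how many donors are visibly affected together. Fix $\eta\in(0,1/2]$. For $0\le p\le s$, let $\mathcal B(s,p)$ consist of the effect sequences satisfying Assumption 2 for which at least $\eta K$ blocks contain $p$ donors with $\eta\le L^{1/2}|b_{ik}|\le1/\eta$. The class $\mathcal B(s,0)$ imposes Assumption 2 alone. Write
$$
q=s-p,\qquad R_q=L^{-1/2}K_*^{-1/(4q+2)}.
$$

For inference, take any sequence $\vartheta\to\infty$ and put $\tau=\vartheta K_*^{-1/2}$. Form the smallest interval containing all $D_i-a_i$ with $a\in\mathcal A$ and $Q(a)\le\max\{\tau,Q(\hat m)\}$. Extend it by $\tau L^{-1/2}$ at each end and call the result $\mathcal I_i$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, $n\ge2s+r$ and $L\le T_0$. There is $\omega_0>0$, depending only on the fixed constants, such that for each fixed $\omega\le\omega_0$, each $p$, and effects in $\mathcal B(s,p)$:

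(i) $\hat\beta-\bar\beta=O_p(R_q)$.

(ii) If $K_*\to\infty$, then $P(\bar\beta_i\in\mathcal I_i\text{ for all }i)\to1$, and each $\mathcal I_i$ has length $O_p(\vartheta R_q)$.

Neither procedure uses $p$. For $p=s$, the rate is $T_*^{-1/2}$ however often the affected set moves. Intuitively, once $s$ donors are visibly affected, all the others must be valid.

### 3.3 Lower bounds

Identity (2) uses moments of order $2s+1$. The next result shows that no lower order suffices, however many donors there are.

**Proposition 1.** For all integers $n\ge1$ and $q\ge0$, there are finitely supported random vectors $U,V\in\mathbb R^n$ with
$$
\|U\|_0\le q,\qquad\|V-\mathbf 1\|_0\le q,
$$
such that $EP(U)=EP(V)$ for every polynomial $P$ of degree at most $2q$.

For $q=1$, let $U$ equal $n/2$ in a uniformly chosen coordinate and zero elsewhere, and let $V=\mathbf 1-U$. A moving positive spillover then has the same mean and covariance as a common shift combined with a moving negative spillover. For general $q$, we construct the common moments by an urn scheme and then show that probability measures realize them. By (2), the order $2q$ cannot be increased when $n\ge2q+1$.

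Call (1) the *Gaussian model* if $f_t-Z_t\alpha\sim\mathcal N(0,I_r)$ and $\varepsilon_t\sim\mathcal N(0,\Sigma)$ are all independent. Here $\Sigma$ is diagonal and positive definite, and both $\Lambda$ and $\Sigma$ are known.

**Theorem 2.** Suppose that the first row of $\Lambda$ is nonzero, $n>s$, and $0\le p\le s$. There is $c=c(\Lambda,\Sigma,s)>0$ with the following properties.

(i) In the Gaussian model, for all $T_0,K,L$ and every estimator $\check\beta_1$,
$$
\sup P\big\{|\check\beta_1-\bar\beta_1|\ge cL^{-1/2}K^{-1/(4q+2)}\big\}\ge1/3.
$$
The supremum is over $\|\alpha\|\le1$ and effects in $\mathcal B(s,p)$ that are constant within blocks and bounded by 2.

(ii) Let $L=1$ and $q\ge1$. The same bound holds with $T_0$ in place of $K$ if the supremum also ranges over independent, identically distributed errors with mean zero, covariance $\Sigma$, and $(2+\nu)$th moment at most a sufficiently large constant.

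Theorems 1 and 2 match for every $L$ and $p$ when $T_0\ge T_1$. They also match for every ratio $T_0/T_1$ when $L=1$ and $p<s$. For $T_0\ge T_1$, the minimax rates in probability are as follows.

| Interference | Minimax rate for $\bar\beta_1$ |
|---|---|
| Fixed affected set | $T_1^{-1/2}$ |
| Moves between $K$ known blocks | $T_1^{-1/2}K^{s/(2s+1)}$ |
| Moves every period | $T_1^{-1/(4s+2)}$ |
| Moves every period, with $p$ donors visibly affected | $T_1^{-1/\{4(s-p)+2\}}$ |

The limit theorem of He et al. concerns a fixed data-generating process. The obstruction persists in that formulation.

**Corollary 1.** In Theorem 2(i), let $L=1$, $p=0$ and $T_0=T_1$. For every sequence of estimators, there are a fixed $\alpha$ and a fixed bounded sequence of effects, indexed by time since intervention and satisfying Assumption 2, such that
$$
P\big\{|\check\beta_1-\bar\beta_1|\ge cT_1^{-1/(4s+2)}\big\}\ge1/4\quad\text{for infinitely many }T_1.
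$$

## 4 Methodology for a changing factor distribution

### 4.1 Identification

Assumption 3 rules out, for example, a rise in factor volatility after the intervention. We now allow such changes, taking $L=1$.

**Assumption 4 (Changing distribution).** The errors are regular with mean zero and are independent of $\{f_t\}$. The factors satisfy $Ef_t=\alpha_0+Z_t\alpha$, with $\|\alpha_0\|,\|\alpha\|\le C_0$, and $\sum_u\|\operatorname{Cov}(f_t,f_u)\|\le C_0$ for every $t$. The donor effects satisfy $|\beta_{it}|\le C_0$.

A *group* is a set $G$ of $r+1$ donors. Let $c_G$ be the vector supported on $G$ with $c_G^{\mathsf T}\Lambda=0$, $\|c_G\|_1=1$ and first nonzero entry positive. By Assumption 1, it is unique and all its entries on $G$ are nonzero. A *configuration* $\mathcal G$ is a possibly empty collection of at most $s$ disjoint groups. Its weight function is
$$
W_{\mathcal G}(x)=\prod_{G\in\mathcal G}\{1-\cos(\omega c_G^{\mathsf T}x)\}=\sum_{\sigma\in\{-1,0,1\}^{\mathcal G}}(-\tfrac12)^{\|\sigma\|_0}e^{\iota u_\sigma^{\mathsf T}x},\qquad u_\sigma=\omega\sum_{G\in\mathcal G}\sigma_Gc_G.
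$$

This weight is unchanged by adding any factor term to $x$. If $W_{\mathcal G}(\beta_t)>0$, every group in $\mathcal G$ contains an affected donor. With $s$ groups, the donors outside them are therefore valid in every period that receives weight. The total weight may be too small to estimate, so we let the data choose the number of groups.

### 4.2 Estimation

Put $\rho=T_*^{-1/(4s+2)}$, and let $\hat u_\sigma$ be $u_\sigma$ computed from $\hat\Lambda$. Steps 1 and 2 use donor coordinates only.

- **Step 1.** Let $\phi_1$ and $\phi_0$ be the empirical characteristic functions of the post- and pre-intervention outcomes, and let $F=\phi_1/\phi_0$. For each configuration compute the real quantities
$$
\hat A_{\mathcal G}=\sum_\sigma(-\tfrac12)^{\|\sigma\|_0}F(\hat u_\sigma),\qquad \hat B_{\mathcal G}=-\iota\sum_\sigma(-\tfrac12)^{\|\sigma\|_0}\nabla F(\hat u_\sigma).
$$

- **Step 2.** Choose $\hat{\mathcal G}$ to maximize $\rho^{-2|\mathcal G|}\hat A_{\mathcal G}$. Let $\mathcal R$ be the set of donors outside its groups.

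- **Step 3.** Regress $(\hat B_{\hat{\mathcal G}}/\hat A_{\hat{\mathcal G}})_{\mathcal R}$ on $\hat\Lambda_{\mathcal R}$ by least squares to obtain $\hat\alpha$. Return $\hat\beta^{\rm w}=D-\hat\Lambda\hat\alpha$.

**Theorem 3.** Suppose that Assumptions 1, 2 and 4 hold, with $L=1$ and $n\ge(r+1)s+r$. For every sufficiently small fixed $\omega>0$,
$$
\hat\beta^{\rm w}-\bar\beta=O_p\big(T_*^{-1/(4s+2)}\big).
$$

The models in Theorem 2 satisfy Assumption 4 for sufficiently large $C_0$, so this rate is again minimax. For $r=1$, the required number of donors equals the identification threshold $2s+1$.

## 5 Discussion

A majority of valid donors in each period carries much less information than a majority that is valid throughout. The embassy study of He et al. has eight donors and two factors, and allows two affected donors. These dimensions meet the requirements of Theorems 1 and 3. In a model of that size, letting the two affected donors change from week to week replaces the rate $T_*^{-1/2}$ by $T_*^{-1/10}$.

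The results have several limitations.

- The upper bounds treat the factors as random, with constant mean on each side of the intervention. They do not cover the general deterministic factor sequences allowed by He et al.
- We do not track the dependence of the constants on $N$ and $s$, give a data-driven choice of $\omega$, or report a numerical study.
- The lower bound also applies when the dates at which interference moves are unknown, but the matching upper bound requires known blocks.
- Under Assumption 4, the optimal rate for $2s+r\le n<(r+1)s+r$ remains open.

## Supplementary Material

Both estimators depend on $\hat\Lambda$ only through its column space, so we take $O=I_r$. The letter $C$ denotes constants that do not depend on $T$.

### A Proof of Theorem 1

Let $\kappa\ge1$ be twice the largest absolute row sum of the matrices $\Lambda\Lambda_S^{-1}$, where $S\subset\mathcal D$ and $|S|=r$. With probability tending to one,
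$$
\|h\|_\infty\le\kappa\|h_S\|_\infty\quad\text{for all such }S\text{ and all }h\in\operatorname{col}(\hat\Lambda). \tag{S.1}
$$
We work on this event. Put $m^\circ=\hat\Lambda\alpha$ and $\ell=\theta\|m^\circ-m\|_\infty$, so that $\ell=O_p(K_0^{-1/2})$. For donors $i$, define $z_{ik}=e^{\iota\theta(m_i+b_{ik})}$ and $w_i=e^{\iota\theta m_i}$. Finally, let
$$
\mathcal L(P)=K^{-1}\sum_kP(z_k),\qquad \Delta=\max_{\|\gamma\|_1\le2s+1}|\hat{\mathcal L}(z^\gamma)-\mathcal L(z^\gamma)|.
$$

**Lemma S.1.** We have $\tilde m-m=O_p(L^{-1/2})$. If $\omega$ is sufficiently small and $K_*\to\infty$, then $P(\theta\|\tilde m-m\|_\infty\le1/2)\to1$ and $\Delta=O_p(K_*^{-1/2})$.

*Proof.* We use the inequality of Davydov (1968): if $\xi,\xi'$ are measurable with respect to $\sigma$-fields with mixing coefficient $a$, then
$$
|\operatorname{Cov}(\xi,\xi')|\le Ca^{\nu/(2+\nu)}\|\xi\|_{L^{2+\nu}}\|\xi'\|_{L^{2+\nu}}.
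$$
Write $\mu=Ee_t$. The inequality shows that a mean of $j$ consecutive $e_t$ has mean squared distance at most $v_0^2/j$ from $\mu$, for a constant $v_0$. The vectors
$$
\xi_k=L^{1/2}(X_k-b_k-m-\mu),\qquad \xi_k^0=L^{1/2}(X_k^0-\mu)
$$
thus have a common law with mean zero and second moment at most $v_0^2$. Blocks whose indices differ by $j$ are separated by a time lag of at least $j$. Hence, for functions $g_k$ bounded by $M$,
$$
\operatorname{Var}\Big\{K^{-1}\sum_kg_k(\xi_k)\Big\}\le CM^2/K, \tag{S.2}
$$
and likewise before the intervention.

Let $\chi$ be the characteristic function of $\xi_{1,\mathcal D}$. Since $|\chi(u)-1|\le v_0^2\|u\|^2/2$, we have $|\chi(\omega\gamma)|\ge1/2$ whenever $\|\gamma\|_1\le2s+1$ and $\omega(2s+1)v_0\le1$. The denominator of $\hat{\mathcal L}(z^\gamma)$ has expectation $e^{\iota\theta\gamma^{\mathsf T}\mu_{\mathcal D}}\chi(\omega\gamma)$. The expectation of its numerator is this quantity times $\mathcal L(z^\gamma)$. Now (S.2) gives the bound on $\Delta$.

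For Step 2, write $X_k-\bar Y_{\rm pre}=m^\circ+b_k+u_k$, where
$$
u_k=L^{-1/2}\xi_k+(\mu-\bar Y_{\rm pre})+(m-m^\circ).
$$
The trimmed sum at $m^\circ$ is at most $\|u_k\|^2$, so the $n-s$ residuals retained at $\tilde m_k$ have absolute value at most $\|u_k\|$. At least $n-2s\ge r$ retained donors have $b_{ik}=0$. On those donors, $|\tilde m_{ik}-m_i^\circ|\le2\|u_k\|$. By (S.1),
$$
L^{1/2}\|\tilde m-m\|_\infty\le2\kappa K^{-1}\sum_k\|\xi_k\|+O_p(K_0^{-1/2}).
$$
This proves the first claim.

If $K\to\infty$, apply (S.2) and Markov's inequality to the two terms in
$$
\|\xi_k\|\le\min(\|\xi_k\|,K^{1/4})+K^{-1/4}\|\xi_k\|^2.
$$
This gives $K^{-1}\sum_k\|\xi_k\|\le v_0+o_p(1)$. The remaining claim follows for $\omega\le1/(8\kappa v_0)$. ∎

**Lemma S.2.** Suppose that the effects lie in $\mathcal B(s,p)$ and $\omega\le\eta$. If $a\in\operatorname{col}(\hat\Lambda)$ and $d=\theta\|a-m\|_\infty\le2$, then
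$$
d^{2q+1}\le C\{Q(a)+\Delta+\ell\}.
$$

*Proof.* The claim is immediate if $\ell>d/(4\kappa)$, so assume otherwise. By (S.1), at most $r-1$ donors satisfy $|a_i-m_i^\circ|<\|a-m^\circ\|_\infty/\kappa$. The other donors form a set $S_1$ with $|S_1|\ge2s+1$, on which
$$
\theta|a_i-m_i|\ge(d-\ell)/\kappa-\ell\ge d/(2\kappa).
$$
Put $w_i'=e^{\iota\theta a_i}$. As $d\le\pi$, we have $|w_i'-w_i|\ge d/(\pi\kappa)$ on $S_1$.

Let $J$ be any set of $j\le s$ donors. Choose $S\subset S_1\setminus J$ with $|S|=2(s-j)+1$, and define
$$
P_J(z)=\prod_{i\in J}(z_i-w_i')(1-w_i/z_i).
$$
Take identity (2) with $(z,w,w')$ in place of $(x,m,a)$, multiply it by $P_J$, and apply $\mathcal L$. There are two kinds of terms.

If $|A|\ge s-j+1$, the term vanishes whenever $z_i=w_i$ for some $i\in A\cup J$. This set has at least $s+1$ donors, so the term vanishes at every $z_k$.

Otherwise $|S\setminus A|\ge s-j+1$. The term is then a product of $z_i-w_i'$ over $s+1$ distinct donors, multiplied by $s$ further binomials. These binomials expand into $2^s$ monomials $z^\gamma$ with $\|\gamma\|_1\le s$ and coefficients of modulus one. The value of $\mathcal L$ on the term therefore has modulus at most $2^sQ(a)+2^{2s+1}\Delta$.

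Summing over $A$ yields
$$
|\mathcal L(P_J)|\,d^{2(s-j)+1}\le C\{Q(a)+\Delta\}. \tag{S.3}
$$
The choice $J=\emptyset$ proves the lemma for $p=0$.

Now let $p\ge1$. We have $(z_{ik}-w_i)(1-w_i/z_{ik})=-4w_i\sin^2(\theta b_{ik}/2)$ and $|w_i'-w_i|\le d$. For $|J|=p$, it follows that
$$
|\mathcal L(P_J)|\ge K^{-1}\sum_k\prod_{i\in J}4\sin^2(\theta b_{ik}/2)-p4^pd.
$$
By the pigeonhole principle, there is such a $J$ for which at least $2^{-n}\eta K$ blocks satisfy $\omega\eta\le\theta|b_{ik}|\le1$ for all $i\in J$. For this $J$, the average above is at least $c_0=2^{-n}\eta(\omega\eta/2)^{2p}$.

If $p4^pd\le c_0/2$, apply (S.3) with this $J$. Otherwise $d$ is bounded below by a positive constant, so $d^{2q+1}\le Cd^{2s+1}$, and we apply (S.3) with $J=\emptyset$. ∎

*Proof of Theorem 1.* Since $D-m-\bar\beta=O_p(T_*^{-1/2})$ and $T_*\ge LK_*$, it suffices for (i) to bound $\hat m-m$. By passing to subsequences, we may assume that $K_*$ is bounded or diverges. In the bounded case,
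$$
\|\hat m-m\|_\infty\le\theta^{-1}+\|\tilde m-m\|_\infty=O_p(L^{-1/2})=O_p(R_q).
$$

Suppose that $K_*\to\infty$. By Lemma S.1, with probability tending to one, $m^\circ\in\mathcal A$ and $\theta\|a-m\|_\infty\le2$ throughout $\mathcal A$. In every block, any $s+1$ donors include one with $|z_{ik}-e^{\iota\theta m_i^\circ}|\le\ell$. Hence
$$
Q(\hat m)\le Q(m^\circ)\le2^s\ell+2^{s+1}\Delta=O_p(K_*^{-1/2}).
$$
Lemma S.2 now gives (i).

The same display shows that $Q(m^\circ)\le\tau$ with probability tending to one. Also, $D-m^\circ-\bar\beta=o_p(\tau L^{-1/2})$, which proves coverage. By Lemma S.2, the interval lengths are
$$
O_p\big\{L^{-1/2}(\tau^{1/(2q+1)}+\tau)\big\}=O_p(\vartheta R_q).\qquad∎
$$

### B Proof of Proposition 1

For $q=0$, take $U=0$ and $V=\mathbf 1$. Suppose $q\ge1$. Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $2q$, and put
$$
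\mathcal V=\{x:\|x\|_0\le q\},\qquad\mathcal W=\mathcal V\cap\{-q,\dots,q\}^n.
$$
Write $E_0$ for expectation under the uniform distribution on $\mathcal W$. We perturb $E_0$ into a functional that is an expectation both on $\mathcal V$ and on a translate of $\mathcal V$.

*Step 1: the functional.* For $h\in\mathbb R$, let
$$
\psi_0(y)=1,\qquad\psi_1(y)=y,\qquad\psi_l(y)=y^{l-1}(y-h)\quad(l\ge2).
$$
The products $\psi_\gamma(x)=\prod_i\psi_{\gamma_i}(x_i)$, for nonnegative integer vectors with $\|\gamma\|_1\le2q$, form a basis of $\mathcal P$. The change of basis from monomials is triangular with unit diagonal and is continuous in $h$.

Given $\gamma$, put $J=\{i:\gamma_i\ge2\}$, $A=\{i:\gamma_i=1\}$ and $j=q-|J|$. The degree bound gives $j\ge0$ and $|A|\le2j$. Let $(y)_l=y(y-1)\cdots(y-l+1)$, with $(y)_0=1$. Define a linear functional on $\mathcal P$ by
$$
\mathcal M_h(\psi_\gamma)=E_0\Big(\prod_{i\in J}x_i^{\gamma_i}\Big)\,h^{|A|}\frac{(j)_{|A|}}{(2j)_{|A|}}. \tag{S.4}
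$$
The denominator is nonzero because $|A|\le2j$.

We have $\mathcal M_h(1)=1$, and $\mathcal M_h$ is continuous in $h$. Moreover, $\mathcal M_0=E_0$ on $\mathcal P$. Indeed, the two agree by definition on monomials with $A=\emptyset$. Both vanish on the remaining monomials, since $\mathcal W$ is invariant under a sign change in any coordinate.

*Step 2: $\mathcal M_h$ annihilates polynomials vanishing on $\mathcal V$.* Restricting such a polynomial to coordinate subspaces shows that each of its monomials involves more than $q$ variables. For $l\ge1$, the power $y^l$ is a combination of $\psi_1,\dots,\psi_l$. The polynomial is therefore a combination of basis elements with $|J|+|A|>q$. For these, $|A|>j$, so $(j)_{|A|}=0$.

*Step 3: $\mathcal M_h$ annihilates polynomials vanishing on $h\mathbf 1+\mathcal V$.* Such a polynomial is a combination of monomials in $x-h\mathbf 1$ that involve more than $q$ variables. For $l\ge1$, the power $(y-h)^l$ is a combination of $y-h,\psi_2,\dots,\psi_l$. It thus suffices to consider
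$$
P(x)=\prod_{i\in J}\psi_{\gamma_i}(x_i)\prod_{i\in A}(x_i-h)\in\mathcal P,
$$
where $J$ and $A$ are disjoint, $\gamma_i\ge2$ on $J$, and $j<|A|\le2j$ with $j=q-|J|$.

Draw $(H_i)_{i\in A}$ without replacement from an urn containing $j$ balls marked $0$ and $j$ balls marked $h$. For $A'\subset A$,
$$
E\prod_{i\in A'}H_i=h^{|A'|}\frac{(j)_{|A'|}}{(2j)_{|A'|}}.
$$
Expanding the product over $A$ and using (S.4) gives
$$
\mathcal M_h(P)=E_0\Big(\prod_{i\in J}x_i^{\gamma_i}\Big)\,E\prod_{i\in A}(H_i-h)=0,
$$
because more than $j$ draws must include a ball marked $h$.

*Step 4: positivity.* A polynomial in $\mathcal P$ that vanishes on $\mathcal W$ vanishes on $\mathcal V$, since the grid has $2q+1$ points along each axis of each coordinate subspace in $\mathcal V$. By Steps 2 and 3, the functionals
$$
P\mapsto\mathcal M_h(P),\qquad P\mapsto\mathcal M_h\{P(\,\cdot-h\mathbf 1)\}
$$
depend only on the restriction of $P$ to $\mathcal W$.

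These restrictions form a finite-dimensional space with inner product $E_0(PP')$. The two functionals therefore equal $E_0(g_hP)$ and $E_0(g_h'P)$ for unique elements $g_h,g_h'$ of that space. As $h\to0$, both functionals converge to $E_0$, which is represented by the constant 1. For some $h>0$, both $g_h$ and $g'_h$ are thus positive on $\mathcal W$. They also satisfy $E_0g_h=E_0g'_h=1$.

Let $U'$ and $V'$ have these densities with respect to the uniform distribution on $\mathcal W$. Then
$$
EP(U')=\mathcal M_h(P)=EP(V'+h\mathbf 1)\qquad(P\in\mathcal P).
$$
Take $U=U'/h$ and $V=\mathbf 1+V'/h$. ∎

Ratios of falling factorials like those in (S.4) also define the functional used by Grigoriev (2001) for the knapsack problem.

### C Proofs of Theorem 2 and Corollary 1

We include the following standard estimate for completeness.

**Lemma S.3.** Let $U,V$ have equal moments up to order $d\ge0$, and suppose that both lie within distance $\varrho\le1$ of $EV$. If $G$ is an independent standard normal vector, then $\chi^2(U+G\,\|\,V+G)\le12\varrho^{2d+2}$.

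*Proof.* Translate so that $EV=0$. Let $\varphi$, $\varphi_U$ and $\varphi_V$ be the densities of $G$, $U+G$ and $V+G$. Jensen's inequality gives $\varphi_V\ge e^{-1/2}\varphi$. Since $\int\varphi(x-u)\varphi(x-v)/\varphi(x)\,dx=e^{u^{\mathsf T}v}$,
$$
\int\frac{(\varphi_U-\varphi_V)^2}{\varphi}=\sum_{l>d}\frac{\|EU^{\otimes l}-EV^{\otimes l}\|^2}{l!}\le4(e-1)\varrho^{2d+2}.
$$
Finally, $4e^{1/2}(e-1)<12$. ∎

*Proof of Theorem 2(i).* Choose $v$ so that $g=\Lambda v$ has $g_1=1$. Fix a set $J$ of $p$ donors, with indicator vector $\mathbf 1_J\in\mathbb R^N$. Take $U,V$ from Proposition 1, indexed by the other $n-p$ donors. Define $\tilde U,\tilde V\in\mathbb R^N$ to have entries $g_iU_i$ and $g_iV_i$ on those donors and zero elsewhere. Their moments agree up to order $2q$.

Let $\delta=c_1K^{-1/(4q+2)}$. Using independent copies across blocks, consider two priors on effects that are constant within blocks:
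$$
\begin{aligned}
H_0&:\quad\alpha=0,&L^{1/2}b_k&=\mathbf 1_J+\delta\tilde U_k,\\
H_1&:\quad\alpha=L^{-1/2}\delta v,\qquad&L^{1/2}b_k&=\mathbf 1_J+\delta(\tilde V_k-g).
\end{aligned}
$$
Under either prior, at most $p+q=s$ donors are affected in each block. For small $c_1$, we have $\|\alpha\|\le1$, all effects are bounded by 2, and $L^{1/2}b_{ik}\in[1/2,2]$ on $J$. Every realization thus lies in the stated class. The target $\bar\beta_1$ equals $0$ under $H_0$ and $-L^{-1/2}\delta$ under $H_1$.

The pre-intervention data and the deviations from block means have the same law under both priors, and are independent of the block means. The vectors $L^{1/2}X_k-\mathbf 1_J$ are independent across $k$. Each is distributed as $\delta\tilde U$ under $H_0$, or $\delta\tilde V$ under $H_1$, plus independent $\mathcal N(0,\Lambda\Lambda^{\mathsf T}+\Sigma)$ noise.

After whitening, Lemma S.3 bounds the $\chi^2$ divergence between the two laws of the data by
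$$
(1+C\delta^{4q+2})^K-1\le\exp(Cc_1^{4q+2})-1.
$$
For small $c_1$, their total variation distance is therefore at most $1/3$. Every test then errs with probability at least $1/3$ under one of the priors. Apply this to the test that selects the target value nearer to $\check\beta_1$. Some realization of one prior makes the estimation error at least $L^{-1/2}\delta/2$ with probability at least $1/3$. We take $c=c_1/4$. ∎

*Proof of Theorem 2(ii).* Use the same priors with $L=1$ and $\delta=c_1T_0^{-1/(4q+2)}$. Since $q\ge1$, the vectors $\tilde U,\tilde V$ have a common mean $\bar u$ and covariance $\Gamma$. Decrease $c_1$ if necessary so that $\Sigma-\delta^2\Gamma\succeq\Sigma/2$, and let $G_t\sim\mathcal N(0,\Sigma-\delta^2\Gamma)$ independently. With further independent copies $\tilde U_t',\tilde V_t'$, set
$$
\varepsilon_t=G_t+\delta(\tilde V_t'-\bar u)\ \text{ under }H_0,\qquad\varepsilon_t=G_t+\delta(\tilde U_t'-\bar u)\ \text{ under }H_1.
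$$
Both error laws have mean zero, covariance $\Sigma$ and uniformly bounded $(2+\nu)$th moment.

Under either prior, a post-intervention outcome is distributed as $\mathbf 1_J+\delta(\tilde U+\tilde V-\bar u)$ plus the same Gaussian noise, with independent summands. Only the $T_0$ pre-intervention outcomes distinguish the priors. Lemma S.3 bounds the divergence by $(1+C\delta^{4q+2})^{T_0}-1$, and the argument ends as before. ∎

*Proof of Corollary 1.* In the Gaussian model, changing $\alpha$ by $\delta v$ changes the law of $t$ post-intervention outcomes by at most $C_1\delta t^{1/2}$ in total variation. Choose $0=t_0<t_1<\cdots$ with $t_j\ge2t_{j-1}$, increasing so quickly that $\delta_j=c_1t_j^{-1/(4s+2)}$ satisfies
$$
\epsilon_j:=C_1\delta_j(t_{j-1}+1)^{1/2}\le2^{-j}/20.
$$

Start with $\alpha^{(0)}=0$. Suppose that $\alpha^{(j-1)}$ and the first $t_{j-1}$ effects have been fixed. Use the two priors of part (i), with $\delta=\delta_j$, for post-intervention periods $t_{j-1}+1,\dots,t_j$. Take the corresponding factor shifts to be $\alpha^{(j-1)}$ and $\alpha^{(j-1)}+\delta_jv$.

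At $T_1=t_j$, the targets differ by at least $\delta_j/2$, and the total variation distance is at most $1/3+\epsilon_j$. Some shift $\alpha^{(j)}$ and realization of the new effects therefore give error at least $\delta_j/4$ with probability at least $1/3-\epsilon_j/2$. Fix these and continue.

The shifts converge to some $\alpha$. Replacing $\alpha^{(j)}$ by $\alpha$ changes the law at $T_1=t_j$ by at most $\sum_{l>j}\epsilon_l$. The error probability thus remains at least $1/3-1/20>1/4$ for every $j$. ∎

### D Proof of Theorem 3

Until the last sentence of the proof, all vectors are restricted to donors. Write $\operatorname{av}$ for the average over $t>T_0$, and define
$$
A_{\mathcal G}=\operatorname{av}W_{\mathcal G}(\beta_t),\qquad B_{\mathcal G}=\operatorname{av}\{W_{\mathcal G}(\beta_t)(m+\beta_t)\}.
$$

*Step 1: estimation of the weighted moments.* Fix $u=u_\sigma$, so that $u^{\mathsf T}\Lambda=0$. Put
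$$
\chi=Ee^{\iota u^{\mathsf T}\varepsilon_t},\qquad\zeta=\chi\Lambda\alpha_0+E(\varepsilon_te^{\iota u^{\mathsf T}\varepsilon_t}),\qquad\psi=\operatorname{av}e^{\iota u^{\mathsf T}\beta_t}.
$$
Since $\|u\|\le s\omega$, we have $|\chi|\ge1/2$ for small $\omega$. Up to errors $O_p(T_*^{-1/2})$,
$$
\phi_0(u)=\chi,\qquad-\iota\nabla\phi_0(u)=\zeta,\qquad\phi_1(u)=\psi\chi,
$$
$$
-\iota\nabla\phi_1(u)=\chi\operatorname{av}\{(m+\beta_t)e^{\iota u^{\mathsf T}\beta_t}\}+\psi\zeta.
$$
For the terms involving $f_t-Ef_t$, this follows by conditioning on the errors and using the covariance bound in Assumption 4. For the other terms, it follows from Davydov's inequality.

We also have $\hat u_\sigma-u=O_p(T_0^{-1/2})$, and the sample second moments of $Y_t$ are $O_p(1)$ in each study period. Replacing $u$ by $\hat u_\sigma$ therefore changes each of the four left sides by $O_p(T_0^{-1/2})$. In the quotient rule for $\nabla F$, the terms containing $\zeta$ cancel. Consequently,
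$$
\Delta':=\max_{\mathcal G}\big(|\hat A_{\mathcal G}-A_{\mathcal G}|+\|\hat B_{\mathcal G}-B_{\mathcal G}\|\big)=O_p(T_*^{-1/2})=O_p(\rho^{2s+1}).
$$

*Step 2: the selected configuration.* Work on the event $\Delta'\le\rho^{2s}$, whose probability tends to one. Let $j=|\hat{\mathcal G}|$, and drop the subscript $\hat{\mathcal G}$ from $W,A,B,\hat A,\hat B$. Since $\hat A_\emptyset=1$, maximality gives $\hat A\ge\rho^{2j}\ge\rho^{2s}$. Hence $A\le2\hat A$. If $j<s$, maximality also gives, for every group $G\subset\mathcal R$,
$$
A_{\hat{\mathcal G}\cup\{G\}}\le\rho^2\hat A+\Delta'\le2\rho^2\hat A. \tag{S.5}
$$

*Step 3: the remaining interference.* If $W(\beta_t)>0$, at most $s-j$ donors in $\mathcal R$ are affected at time $t$. When $j=s$, this means $\beta_{t,\mathcal R}=0$.

When $j<s$, we have $|\mathcal R|\ge(r+1)(s-j)+r$, so $\mathcal R$ contains $r$ unaffected donors. These and any affected donor $i\in\mathcal R$ form a group $G$ with $c_G^{\mathsf T}\beta_t=c_{G,i}\beta_{it}$, where $c_{G,i}\neq0$. Take $\omega\le1/C_0$ and use $1-\cos y\ge y^2/4$ for $|y|\le1$. We obtain
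$$
W(\beta_t)\|\beta_{t,\mathcal R}\|^2\le C\sum_{G\subset\mathcal R}W_{\hat{\mathcal G}\cup\{G\}}(\beta_t).
$$

In view of (S.5), both cases give $\operatorname{av}\{W(\beta_t)\|\beta_{t,\mathcal R}\|^2\}\le C\rho^2\hat A$. By the Cauchy–Schwarz inequality,
$$
\|B_{\mathcal R}-Am_{\mathcal R}\|\le(CA\rho^2\hat A)^{1/2}\le C\rho\hat A.
$$
It follows that
$$
\|\hat B_{\mathcal R}/\hat A-m_{\mathcal R}\|\le C\rho+C\Delta'/\hat A=O_p(\rho).
$$
There are finitely many possible sets $\mathcal R$, and each $\Lambda_{\mathcal R}$ has full column rank, so $\hat\alpha-\alpha=O_p(\rho)$. Together with $D=\bar\beta+\Lambda\alpha+O_p(T_*^{-1/2})$ and Assumption 1, this proves the theorem. ∎

## References

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association*, 105.

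Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Cao, J. and Dowd, C. (2019). Estimation and inference for synthetic control methods with spillover effects. arXiv preprint.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13.

Diakonikolas, I., Iakovidis, G., Kane, D. M., and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59.

González-Sanz, A., Mordant, G., Samperio, Á., and Sen, B. (2025). Estimation of algebraic sets: Extending PCA beyond linearity. arXiv:2508.01976.

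Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10.

He, P., Li, Y., Shi, X., and Miao, W. (2024). A robust regression approach to synthetic control with interference. arXiv:2411.01249.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association*, 102.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Liu, Z., Park, J., Rekatsinas, T., and Tzamos, C. (2020). On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.

Sun, B., Liu, Z., and Tchetgen Tchetgen, E. (2021). Semiparametric efficient G-estimation with invalid instrumental variables. arXiv:2110.10615.

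Wei, S. (2026). Learning about treatment effects in panels under unknown interference. arXiv:2608.13466.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.
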